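\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bv}{\bm{v}}
\newcommand{\cond}[1]{$(\mathcal{C}.#1)$}

\begin{document}

\begin{center}
{\Large\bf Infill asymptotics for pooled Gibbs processes with rough covariates: when the intensity function determines the interaction}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
When $n$ independent copies of a Gibbs point process are pooled, the pair correlation function of the union tends to one, while the intensity function is observed ever more precisely. We show that the intensity function alone can determine the whole model. We consider pairwise interaction processes on a bounded Lipschitz window in dimension at least two. The potential is bounded, repulsive, isotropic and piecewise smooth, with range less than the inradius of the window. The log-activity is an unknown smooth trend plus a linear effect of observed rough covariates, such as Gaussian Mat\'ern fields of any smoothness. For almost every realisation of the covariates, and at every activity level, a model with non-zero covariate effect is determined within this class by its intensity function if and only if its potential is not infinitely differentiable. For such a model, the logistic regression estimator computed from the unlabelled union is strongly consistent over classes with bounded parameters. If the break points of the potential are known and no potential in the class is less smooth than the true one, its error is $O(n^{-1/2+\epsilon})$ for every $\epsilon>0$, and it is asymptotically normal at interior points of finite-dimensional affine subfamilies.\\[0.1in]
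\noindent{\em Keywords \& Phrases:} Gibbs point process, identifiability, infill asymptotics, intensity function, inverse problem, logistic regression estimator, superposition.
}
\end{quote}

\section{Introduction}

Maps of incidents, nests or cells are often obtained by pooling many independent patterns. Points from the same pattern may inhibit each other, but the pooled map no longer shows which points belong together.

The usual models for inhibition are Gibbs processes, specified by an activity function and a pair potential. They are fitted by pseudo-likelihood or by logistic regression on the Papangelou conditional intensity \citep{Baddeley2014}; see \citet{Sickert2026} for a recent treatment of replicated patterns. These methods use the neighbours of each point within its own pattern, and so require the replicates to be labelled.

Pooling is also the basis of the infill regime of \citet{Waagepetersen2008} and \citet{LieshoutLu2022}, in which one observes the union of $n$ independent copies of a point process in a fixed window. Van Lieshout and Lu proved strong consistency and asymptotic normality of logistic regression estimators of a log-linear intensity function, and closed by asking for an extension to Gibbs processes. A later version of their work treats general point processes when replicated realisations are available \citep{LieshoutLuMS}. For the union alone there is a basic obstacle. If one copy has pair correlation function $g$, the union has pair correlation function $1+(g-1)/n$. What the union reveals with increasing precision is the intensity function. This leads to an inverse problem: does the intensity function of a Gibbs process determine its interaction?

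The classical results suggest that it does not. \citet{Henderson1974} showed that the pair potential of a homogeneous fluid is determined by its density and pair correlation function; see \citet{Frommer2019} for a rigorous version and \citet{Frommer2026} for an inversion formula in terms of correlation functions. These results use moments of order at least two. For a given potential, the intensity function determines the activity, and under mild conditions the activity can be adjusted to produce any prescribed intensity function \citep{Mermin1965,Chayes1984}. An unrestricted activity can therefore hide the interaction completely.

In this paper, we show that the answer changes when the log-activity is an arbitrary smooth function plus a non-zero effect of observed covariates of finite smoothness. We work with bounded, repulsive, isotropic, piecewise smooth potentials whose range is less than the inradius of the window. For almost every covariate map, the intensity function determines trend, covariate effects and potential exactly when the potential or one of its derivatives has a jump (Theorem~\ref{t:unique}). The Strauss process is an example. No assumption of low activity or weak interaction is made. On bounded classes of models with common break points, none of them less smooth than the true one, the inverse map is H\"older continuous at the true model with every exponent below one (Theorem~\ref{t:stable}). Infill asymptotics for the logistic regression estimator follow. As far as we know, no earlier result recovers a nonparametric pair potential from a single intensity function.

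The proof has two parts. Suppose that the potential jumps at distance $R$. Fine detail of the covariate at $w$ then leaves a trace in the intensity at the points $v$ with $\|v-w\|=R$, and a smooth trend cannot imitate this trace. Its amplitude involves the second-order product density at $(v,w)$. Repeating the argument gives the product densities of all orders, up to constants, on configurations linked by steps of length $R$. In the second part we place $K$ points near each of two locations. The potential between the locations then enters the logarithm of the product density $K^2$ times, and this dominates the intractable many-body terms.

Several ideas have precedents. That a sufficiently rough input determines the coefficient multiplying it is familiar from rough path theory \citep{Friz2013,Hairer2013}. \citet{Helin2014} solve an inverse problem for the wave equation with a single random source. Balancing small probabilities against covering numbers is the method of prevalent embedding theorems \citep{Hunt1999}.

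Section~\ref{s:background} sets up the models and the estimator. Section~\ref{s:identification} proves uniqueness and stability. Section~\ref{s:infill} derives the infill asymptotics, and Section~\ref{s:conclusion} concludes.

\section{Background and notation}
\label{s:background}

Let $W\subset\R^d$, $d\geq2$, be a bounded open set. A space-time window, with a fixed scaling of time, corresponds to $d=3$. We write $\|x\|$ for the Euclidean norm in $\R^d$, $|\theta|$ for the maximum norm of a parameter vector, and $\|\cdot\|_2$ for the norm of $L^2(W)$. The space $C^{m,1}$ consists of bounded functions with $m$ bounded derivatives, the $m$-th being Lipschitz. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Pairwise interaction processes}

Let $\beta:W\to(0,\infty)$ be a bounded activity function and $\phi:[0,\infty)\to[0,\infty)$ a pair potential, and put $\gamma=e^{-\phi}$. The associated Gibbs process has density proportional to $\prod_i\beta(x_i)\prod_{i<j}\gamma(\|x_i-x_j\|)$ with respect to the unit rate Poisson process on $W$. Its partition function is
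\begin{equation}
Z(\beta,\phi)=\sum_{\nu=0}^\infty\frac1{\nu!}\int_{W^\nu}\prod_i\beta(x_i)\prod_{i<j}\gamma(\|x_i-x_j\|)\,dx_1\cdots dx_\nu .
\label{e:Z}
\end{equation}
For $\bv=(v_1,\dots,v_k)\in(\R^d)^k$, set
\begin{equation}
\beta_{\bv}(x)=\beta(x)\prod_{i=1}^k\gamma(\|x-v_i\|),\qquad
y(\bv)=\frac{Z(\beta_{\bv},\phi)}{Z(\beta,\phi)}\in\left[e^{-\int_W\beta},1\right].
\label{e:y}
\end{equation}
The bounds in (\ref{e:y}) do not depend on $k$. The product densities of the process are
\begin{equation}
\lambda^{(k)}(\bv)=y(\bv)\prod_i\beta(v_i)\prod_{i<j}\gamma(\|v_i-v_j\|),\qquad \bv\in W^k,
\label{e:product}
\end{equation}
and we always use these versions. The intensity function is $\lambda(u)=\beta(u)y(u)$. The process with activity $\beta_{\bv}$ and potential $\phi$ has intensity function
\begin{equation}
\lambda_{\bv}(x)=\beta_{\bv}(x)\frac{y(\bv,x)}{y(\bv)}=\frac{\lambda^{(k+1)}(\bv,x)}{\lambda^{(k)}(\bv)} .
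\label{e:palm}
\end{equation}
If $\beta\leq\bar\beta$, then all these processes have density at most $e^{\bar\beta|W|}$ with respect to the Poisson process of rate $\bar\beta$. This gives all moment bounds used below.

\subsection{Model classes}

Fix a maximal range $r_*>0$ and a covariate map $z:\overline W\to\R^J$.

\begin{definition}
A model is a triple $\omega=(a,\theta,\phi)$. The trend $a:\R^d\to\R$ is bounded, with bounded derivatives of all orders, $\theta\in\R^J$, and the activity is
\[
\beta(u)=\exp\left(a(u)+\theta^\top z(u)\right).
\]
The potential $\phi$ is non-negative. There are break points $0<R_1<\dots<R_q\leq r_*$ and functions $f_1,\dots,f_q\in C^\infty[0,r_*^2]$ such that, with $R_0=0$ and $\phi(0)=f_1(0)$,
\[
\phi(r)=f_l(r^2)\quad(R_{l-1}<r\leq R_l),\qquad \phi(r)=0\quad(r>R_q).
\]
The potential is called singular if it is not infinitely differentiable on $(0,\infty)$.
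\end{definition}

Two models are regarded as equal if they have the same $\theta$ and $\phi$ and their trends agree on $W$. The use of $r^2$ makes $x\mapsto\phi(\|x\|)$ smooth at the origin. Examples of singular potentials are those of the Strauss and multiscale processes without hard core, truncated Gaussian potentials, and $(1-r^2/R^2)_+^m$ for integer $m\geq1$.

\begin{definition}
A class $\K$ of models is bounded if $q$, $|\theta|$ and, for each $j$, the $C^j$ norms of $a$ and of the $f_l$ are bounded on $\K$. It is of order $m\geq0$ if, in addition, all its members are given with the same break points and, when $m\geq1$, all its potentials belong to $C^{m-1}(0,\infty)$.
\end{definition}

For a model in a class of order $m$ and a break point $R$, define
\[
\kappa=\kappa(R)=\frac{\gamma^{(m)}(R+)-\gamma^{(m)}(R-)}{\gamma(R)} .
\]
We call $\omega$ \emph{non-degenerate in $\K$} if $\theta\neq0$ and $\kappa(R)\neq0$ at some break point. For $m=0$, the second requirement says that $\phi$ has a jump. Quantities that belong to a second model $\omega'$ carry a prime; primes never denote derivatives. The distance between two members of $\K$ is
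\[
\Delta=\Delta(\omega,\omega')=|\theta'-\theta|+\|a'-a\|_{C^1(W)}+\max_l\|f_l'-f_l\|_{C^{m+1}[R_{l-1}^2,R_l^2]} .
\]

We use two standard facts. First, the ball of radius $L$ in $C^j$, on a bounded convex subset of $\R^d$, is covered by $\exp(C\epsilon^{-d/j})$ balls of radius $\epsilon$ in the supremum norm \citep[Theorem~2.7.1]{VaartWellner1996}. Second, on a bounded Lipschitz domain, a family of functions that is bounded in every $C^j$ satisfies
\begin{equation}
\|g\|_{C^i}\leq C_{i,\epsilon}\|g\|_{L^2}^{1-\epsilon}\qquad\text{for all } i\geq0,\ \epsilon\in(0,1).
\label{e:interpolation}
\end{equation}
This is a case of the Gagliardo--Nirenberg inequalities \citep[Chapter~5]{Adams2003}.

\subsection{Infill regime and logistic regression estimation}

Let $Y_1,Y_2,\dots$ be independent copies of the Gibbs process and $E_1,E_2,\dots$ independent copies of a dummy process with intensity function $\rho$. Put $X_n=\bigcup_{i\leq n}Y_i$ and $D_n=\bigcup_{i\leq n}E_i$. The data are $X_n$, $D_n$ and the map $z$; the individual $Y_i$ are not observed. We use the logistic log-likelihood of \citet{LieshoutLu2022},
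\begin{equation}
l_n(\omega)=\sum_{x\in X_n}\log\frac{\lambda(x;\omega)}{\lambda(x;\omega)+\rho(x)}+\sum_{x\in D_n}\log\frac{\rho(x)}{\lambda(x;\omega)+\rho(x)},
\label{e:loglik}
\end{equation}
where $\lambda(\cdot\,;\omega)$ is now the intensity function of the Gibbs model $\omega$.

\section{Identification from the intensity function}
\label{s:identification}

The results of this section rest on two conditions.

\begin{description}
\item[\cond1] $W\subset\R^d$, $d\geq2$, is a bounded Lipschitz domain that contains a closed ball of radius $r_*$. We fix a concentric open ball $B$ of larger radius whose closure lies in $W$.

\item[\cond2] The covariate map $z$ is a random element of $C(\overline W,\R^J)$ that is almost surely H\"older continuous with a fixed exponent $\alpha\in(0,1]$. There are an integer $s$ and a constant $C$ such that
\[
\PP(z\in\cE)\leq C\,\PP(z\in\cE+h)^{1/2}
\]
for all Borel sets $\cE$ and all $h\in C_c^\infty(B,\R^J)$ with $\|h\|_{C^s}\leq1$.
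\end{description}

Condition \cond2 is what we mean by rough covariates. For a Gaussian field, the Cameron--Martin formula and the Cauchy--Schwarz inequality give the stated bound with $C=\exp(\|h\|_H^2/2)$, where $\|h\|_H$ is the Cameron--Martin norm. If the field is stationary, with spectral density at least $c(1+\|\xi\|)^{-2s}$, then $\|h\|_H\leq C\|h\|_{C^s}$. Hence \cond2 holds for independent Mat\'ern fields of any smoothness. By conditioning and Jensen's inequality, it continues to hold after any independent H\"older continuous field is added. Smooth covariates are absorbed in the trend.

In this section, `almost surely' refers to $z$. The exceptional null set does not depend on the models or classes concerned.

\subsection{Regularity of the product densities}

Consider two models $\omega,\omega'$ in a class of order $m$. A quantity $G$ computed from a model is said to be $O^*(x)$ if
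\[
|G|+|G'|\leq Cx\qquad\text{and}\qquad |G'-G|\leq C\Delta x .
\]
A function is \emph{controlled} in a normed space if it is $O^*(1)$ in that norm. In $C^\alpha$ and in $C^{m,1}$, products and exponentials of controlled functions are controlled. So are reciprocals and logarithms of controlled functions that are bounded away from zero. For example, $\beta$ is controlled in $C^\alpha(B)$ and $\kappa=O^*(1)$.

\begin{lemma}
\label{l:regular}
Assume that \cond1 holds, and that $q$, $|\theta|$, $\|a\|_{C^1}$, $\|f_l\|_{C^{m+1}}$ and $\|z\|_{C^\alpha}$ are at most $L$. Then the following statements hold, with constants that depend on the models and on $z$ only through $L$, and on $\bv$ only through its number of points.
\begin{itemize}
\item[(i)] Let $\bv(t)$ be obtained by translating some of the points of $\bv$ by $te$, where $\|e\|=1$. Then $t\mapsto y(\bv(t))$ is controlled in $C^{m,1}(\R)$. In particular, $y$ is controlled as a Lipschitz function of $\bv$.
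\item[(ii)] If $\|h\|_\infty\leq1$, then replacing $z$ by $z+h$ changes $\log y(\bv)$ by
\[
\int_W\theta^\top h(x)\left(\lambda_{\bv}(x)-\lambda(x)\right)dx+O^*(\|h\|_\infty^2).
\]
\item[(iii)] For any two models, with or without common break points,
\[
|y'(\bv)-y(\bv)|\leq C\Big(|\theta'-\theta|+\sup_W|a'-a|+\int_0^{r_*}|\phi'(r)-\phi(r)|\,dr\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $G(t,x_1,\dots,x_\nu)$ be the integrand of the $\nu$-th term in the series (\ref{e:Z}) for $Z(\beta_{\bv(t)},\phi)$. It is the exponential of a sum of at most $C(\nu+1)^2$ terms, each of them $O^*(1)$. The sum is at most $C\nu$ because $\phi\geq0$. As a function of $t$, $G$ is smooth except at the finitely many values at which the distance from a translated point to some $x_i$ is a break point. Away from these values, $G$ and its first $m+1$ derivatives in $t$ are $O^*(C^\nu)$. If $m\geq1$, the derivatives up to order $m-1$ are continuous everywhere. We may therefore differentiate $m$ times under the integral sign.

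The increment of $\partial_t^mG$ between $t$ and $t+\delta$ is $O^*(C^\nu\delta)$, unless some $x_i$ lies within distance $\delta$ of a sphere that is centred at a point of $\bv(t)$ and has a break point as its radius. In that case the increment is $O^*(C^\nu)$, and the set of such $(x_1,\dots,x_\nu)$ has volume at most $C^\nu\delta$. Summing over $\nu$ shows that $Z(\beta_{\bv(t)},\phi)$ is controlled in $C^{m,1}$. Since $Z(\beta,\phi)\geq1$ and $Z(\beta,\phi)=O^*(1)$, (i) follows.

For (ii), the derivative of $t\mapsto\log Z(\beta_{\bv}e^{t\theta^\top h},\phi)$ at zero is $\int\theta^\top h\,\lambda_{\bv}$. Termwise differentiation shows that the second derivative is $O^*(\|h\|_\infty^2)$ on $[0,1]$. The same holds with $\beta$ in place of $\beta_{\bv}$. For (iii), replace the factors in each integrand one at a time and use $\gamma\leq1$.
\end{proof}

Part (i) of the next lemma is a quantitative form of the convexity argument of \citet{Mermin1965} and \citet{Chayes1984}.

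\begin{lemma}
\label{l:activity}
Let $\ell=\log\beta'-\log\beta$ and $\psi=\phi'-\phi$. There is a constant $C$, depending only on $W$ and on a bound for $|\log\beta|$ and $|\log\beta'|$, such that
\begin{itemize}
\item[(i)] $\|\ell\|_2\leq C(\|\lambda'-\lambda\|_2+\|\psi\|_\infty)$;
\item[(ii)] $|\log y'(\bv)-\log y(\bv)|\leq C(\|\ell\|_2+k\|\psi\|_\infty)$ for all $k\geq1$ and $\bv\in W^k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\leq t\leq1$, let $\E_t$ refer to the process $Y$ with activity $\beta e^{t\ell}$ and potential $\phi+t\psi$. Write $\Sigma_\ell=\sum_{x\in Y}\ell(x)$, and let $\Sigma_\psi$ be the sum of $\psi(\|x-u\|)$ over unordered pairs in $Y$. Then
\[
\int_W\ell\,(\lambda'-\lambda)=\int_0^1\operatorname{Cov}_t(\Sigma_\ell,\Sigma_\ell-\Sigma_\psi)\,dt .
\]
We have $\E_t\Sigma_\ell^2\leq C\|\ell\|_2^2$ and $\E_t\Sigma_\psi^2\leq C\|\psi\|_\infty^2$. A variance is half the mean squared difference of two independent copies. Restricting to the event that one copy is empty and the other has one point gives $\operatorname{Var}_t\Sigma_\ell\geq c\|\ell\|_2^2$. Hence
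\[
\|\ell\|_2\|\lambda'-\lambda\|_2\geq c\|\ell\|_2^2-C\|\ell\|_2\|\psi\|_\infty,
\]
which is (i).

Along the same path, the derivative of $\log y(\bv)$ is
\[
\E_t^{\bv}\Big\{\Sigma_\ell-\Sigma_\psi-\sum_{i=1}^k\sum_{x\in Y}\psi(\|x-v_i\|)\Big\}-\E_t\{\Sigma_\ell-\Sigma_\psi\},
\]
where $\E_t^{\bv}$ refers to the activity modified as in (\ref{e:y}). The modification only lowers the activity, so the moment bounds are uniform in $k$. This gives (ii).
\end{proof}

\subsection{Product densities along chains}

Condition \cond2 is used through the following observation.

\begin{lemma}
\label{l:packing}
Assume that \cond2 holds. Let $h_1,\dots,h_M\in C_c^\infty(B,\R^J)$ have disjoint supports and $C^s$ norms at most one. Suppose that no two elements of a Borel set $\cE$ differ by $\sum_i\sigma_ih_i$ with $0\neq\sigma\in\{-1,0,1\}^M$. Then $\PP(z\in\cE)\leq C2^{-M/2}$.
\end{lemma}

\begin{proof}
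The $2^M$ sets $\cE+\sum_i\sigma_ih_i$, $\sigma\in\{0,1\}^M$, are disjoint. One of them therefore has probability at most $2^{-M}$. Apply \cond2 to that shift.
\end{proof}

Let $R$ be a break point. An \emph{$R$-chain} is a sequence $\bv=(v_1,\dots,v_k)$ of points of $B$ in which each $v_j$, $j\geq2$, has a designated parent among the earlier points, at distance exactly $R$. A point may be the parent of several others. The chain is \emph{$\eta$-regular} if its points are at distance at least $\eta$ from $\partial B$, and the distance between any two points that are not parent and child differs by at least $\eta$ from each of $0,R_1,\dots,R_q$. We write $\bv+x$ for the translate of the whole chain, and
\[
Q(\bv)=\lambda'^{(k)}(\bv)/\lambda^{(k)}(\bv).
\]

The next lemma is the main step. It matters that $\bar p$ does not depend on $N$.

\begin{lemma}
\label{l:rigid}
Assume that \cond1--\cond2 hold. For all integers $m\geq0$ and $p\geq1$ there is an integer $\bar p\geq p$ such that, almost surely, the following is true. For every class $\K$ of order $m$ and all $k,N\geq1$ there is an $M_0$ such that, for all integers $M\geq M_0$ and all $\omega,\omega'\in\K$ with $\Delta\geq M^{-N}$:
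\begin{itemize}
\item[(a)] if $\sup_{u\in B}|\log Q(u)|\leq\Delta M^{-\bar p}$, then $|\theta'-\theta|\leq\Delta M^{-p}$;
\item[(b)] if $(\bv,w)$ is an $M^{-p}$-regular $R$-chain of $k+1$ points, and the oscillation of $\log Q(\bv+x)$ over $\|x\|\leq M^{-p}/2$ is at most $\Delta M^{-\bar p}$, then
\[
\left|\theta'\kappa'\lambda'_{\bv}(w)-\theta\kappa\lambda_{\bv}(w)\right|\leq\Delta M^{-p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $m,p,k,N$, an integer $j_0>m+1$ to be chosen below in terms of these, and an integer $L$. We treat simultaneously all pairs of models that form a class of order $m$ and for which $q$, $|\theta|$, the reciprocal gaps $(R_l-R_{l-1})^{-1}$ and the $C^{j_0}$ norms of $a$ and the $f_l$ are at most $L$. The break points may vary from pair to pair. We work on the event $\|z\|_{C^\alpha}\leq L$. For every $\K$ and almost every $z$, some $L$ is large enough, so countably many such cases suffice.

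The coordinates of $\theta$ are treated one at a time, by shifting only the corresponding covariate. In the formulas below, $\theta$ denotes that coordinate. Let $\tau$ stand for the pair of models together with, in case (b), the chain. Put
\[
S=\theta'-\theta\ \text{ in case (a)},\qquad S=\theta'\kappa'\lambda'_{\bv}(w)-\theta\kappa\lambda_{\bv}(w)\ \text{ in case (b)}.
\]
We shall define functionals $F_1,\dots,F_M$ of $z$ and show that
\[
\cE_\tau=\Big\{z:\ \|z\|_{C^\alpha}\leq L,\quad\max_i|F_i(z)|\leq\Delta M^{1-\bar p},\quad|S(z)|\geq\tfrac12\Delta M^{-p}\Big\}
\]
has exponentially small probability. Set
\[
\delta=M^{-1-(p+1)/\alpha},\qquad\varrho=\delta^{(m+2)/\alpha},\qquad A=\varrho^{s+d+1},
\]
so that $M\delta\leq(M\delta)^\alpha=M^{-p-1}$. Fix a smooth function $g$, supported in the unit ball, with $g(0)=\int g=1$. For centres $w_1,\dots,w_M$ specified below, let $h_i(x)=A\,g((x-w_i)/\varrho)$ and $h=\sum_i\sigma_ih_i$, where $\sigma\in\{-1,0,1\}^M$. For large $M$, the $h_i$ have $C^s$ norm at most one and disjoint supports in $B$.

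\emph{Step 1: the effect of a shift in case (a).} Take the $w_i$ equally spaced on a fixed closed segment in $B$, and let $F_i=\log Q(w_i)$. By (\ref{e:palm}), $\theta(\lambda_{w_i}-\lambda)=O^*(1)$ uniformly on $W$. Thus (\ref{e:product}) and Lemma~\ref{l:regular}(ii) give
\begin{equation}
F_i(z+h)-F_i(z)=\sigma_iAS+O(\Delta AM\varrho^d)+O(\Delta A^2)=A\left[\sigma_iS+O(\Delta M^{-p-1})\right].
\label{e:shifta}
\end{equation}

\emph{Step 2: the effect of a shift in case (b).} Let $v_\pi$ be the parent of $w$ and write $w=v_\pi+Re$. Put $t_i=(m+2)i\delta$ and $w_i=w+(t_i+\delta/2)e$. For a function $G$ of $t$, define the finite difference
\[
\nabla_iG=\sum_{l=0}^{m+1}(-1)^l\binom{m+1}{l}G(t_i+l\delta),
\]
and let $F_i=\nabla_i\log Q(\bv+te)$. If $G$ is controlled in $C^{m,1}[t_i,t_i+(m+1)\delta]$, then $\nabla_iG=O^*(\delta^{m+1})$.

All displacements involved are $O(M^{-p-1})$, whereas the chain is $M^{-p}$-regular. In particular, $h$ vanishes at the points of $\bv+te$. The term $\int\theta h\lambda$ in Lemma~\ref{l:regular}(ii) does not depend on $t$ and is removed by $\nabla_i$. Consequently, replacing $z$ by $z+h$ changes $\nabla_i\log\lambda^{(k)}(\bv+te)$ by
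\begin{equation}
\sum_{j=1}^M\sigma_j\nabla_i\int\theta\lambda_{\bv+te}(x)h_j(x)\,dx+O^*(A^2).
\label{e:linear}
\end{equation}
By (\ref{e:palm}), we have $\lambda_{\bv+te}(x)=\gamma(\|x-v_\pi-te\|)\,G(t,x)$ with
\[
G(t,x)=\beta(x)\,\frac{y(\bv+te,x)}{y(\bv+te)}\prod_{l\neq\pi}\gamma(\|x-v_l-te\|).
\]
None of the distances in the last product crosses a break point. By Lemma~\ref{l:regular}(i), on the relevant range, $G$ is controlled in $C^\alpha$ as a function of $(t,x)$, and in $C^{m,1}$ as a function of $t$, uniformly in $x$.

Next, $\|w_j-v_\pi-te\|=R+t_j+\delta/2-t$. The finite differences use only integer multiples $t$ of $\delta$, for which this distance differs from $R$ by at least $\delta/2>\varrho$. The support of $h_j$ therefore lies on one side of the sphere of radius $R$ about $v_\pi+te$, and
\begin{equation}
\int\theta\lambda_{\bv+te}(x)h_j(x)\,dx=A\varrho^d\left[\theta\lambda_{\bv+te}(w_j)+O^*(\varrho^\alpha)\right].
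\label{e:dirac}
\end{equation}
Near $R$ we can write
\[
\gamma(r)=\tilde\gamma(r)+\kappa\gamma(R)\frac{(r-R)_+^m}{m!},
\]
where $(r-R)_+^0=1(r>R)$ and $\tilde\gamma$ is controlled in $C^{m,1}$. For $j\neq i$, the singular point $t_j+\delta/2$ lies outside $[t_i,t_i+(m+1)\delta]$, so
\[
\nabla_i\,\theta\lambda_{\bv+te}(w_j)=O^*(\delta^{m+1}).
\]
For $j=i$, the singular term vanishes at every node except $t_i$, so
\[
\nabla_i\,\theta\lambda_{\bv+te}(w_i)=\frac{(\delta/2)^m}{m!}\theta\kappa\gamma(R)G(t_i,w_i)+O^*(\delta^{m+1}).
\]
Moreover, $\gamma(R)G(t_i,w_i)=\lambda_{\bv}(w)+O^*((M\delta)^\alpha)$. Insert these estimates and (\ref{e:dirac}) in (\ref{e:linear}), and subtract the expressions for the two models. Since $\varrho^\alpha=\delta^{m+2}$ and $A^2\leq A\varrho^d\delta^{m+2}$, we obtain
\begin{equation}
F_i(z+h)-F_i(z)=A\varrho^d\delta^m\left[\frac{\sigma_iS(z)}{2^mm!}+O(\Delta M^{-p-1})\right].
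\label{e:shiftb}
\end{equation}

\emph{Step 3: the probability of $\cE_\tau$.} Let $z\in\cE_\tau$ and $\sigma_i\neq0$. For large $M$, (\ref{e:shifta}) and (\ref{e:shiftb}) both give
\[
|F_i(z+h)-F_i(z)|\geq cA\varrho^d\delta^mM^{-p}\Delta .
\]
Here $A\varrho^d\delta^mM^{-p}$ is a power of $M$ whose exponent depends only on $p,m,d,s$ and $\alpha$. Choose $\bar p$ so that this power is at least $M^{2-\bar p}$. Then $z+h\notin\cE_\tau$ for large $M$. By Lemma~\ref{l:packing}, $\PP(z\in\cE_\tau)\leq C2^{-M/2}$, uniformly over $\tau$ with $\Delta>0$.

\emph{Step 4: all $\tau$ at once.} Let $\epsilon=M^{-(N+\bar p+1)/\alpha}$. Partition the indices $\tau$ with $\Delta\geq M^{-N}$ into cells as follows. Within a cell, the number of break points, the index of $R$ and the indices of the parents agree. The break points, the points of the chain, the covariate effects, the trends on $W$, the pieces of the potentials with their first $m+1$ derivatives, and the number $\Delta$ agree to within $\epsilon$. By the covering bound in Section~\ref{s:background}, the logarithm of the number of cells is at most $C\epsilon^{-d/(j_0-m-1)}$. We choose $j_0$ so that this is $O(M^{1/2})$.

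The terms of $\log Q(\bv+te)$ that involve distances within $\bv$ do not depend on $t$, and so do not enter $F_i$. The distances from $w$ to points other than its parent, which enter $S$, stay away from the break points. Hence, by Lemma~\ref{l:regular}(i) and (iii), $F_i$ and $S$ vary within a cell by at most $C\epsilon^\alpha\leq C\Delta M^{-\bar p-1}$.

If some $\tau$ violates (a) or (b) at $z$, then $\max_i|F_i(z)|\leq2^m\Delta M^{-\bar p}$ and $|S(z)|>\Delta M^{-p}$. For large $M$, it follows that $z\in\cE_{\tau^*}$, where $\tau^*$ is a fixed representative of the cell of $\tau$. The union of these sets has probability at most $C\exp(CM^{1/2})2^{-M/2}$. This is summable in $M$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

From now on we fix a realisation of $z$ that is $\alpha$-H\"older and satisfies the conclusion of Lemma~\ref{l:rigid} for all $m$ and $p$. The rest of this section is deterministic.

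\begin{lemma}
\label{l:chain}
Let $\K$ be of order $m$ and let $\omega$ be non-degenerate in $\K$. There is an integer $k_0$, and for each $K\geq1$ an exponent $p_K\geq1$, with the following property. For every $N$, all sufficiently large $M$ and all $\omega'\in\K$ such that
\begin{equation}
\Delta\geq M^{-N}\qquad\text{and}\qquad\|\lambda'-\lambda\|_{L^2(B)}\leq\Delta M^{-p_K},
\label{e:close}
\end{equation}
we have $|\theta'-\theta|\leq\Delta/M$ and
\begin{equation}
\|\phi'-\phi\|_\infty\leq\frac4{K^2}\max_{k\leq2K+k_0}\ \sup_{\bv\in B^k}\left|\log\frac{y'(\bv)}{y(\bv)}\right|+C_K\frac\Delta M .
\label{e:key}
\end{equation}
\end{lemma}

\begin{proof}
Fix a break point $R$ with $\kappa\neq0$ and a coordinate $\theta^{(i)}\neq0$, and put $\chi=\theta'^{(i)}\kappa'/(\theta^{(i)}\kappa)$. Throughout, $M$ is large and $\Delta\geq M^{-N}$. Note that $\Delta$ is bounded on $\K$.

\emph{Step 1: induction along chains.} We claim that for all $k,p\geq1$ there is an exponent $p^*$, not depending on $N$, such that $\|\lambda'-\lambda\|_{L^2(B)}\leq\Delta M^{-p^*}$ implies
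\begin{equation}
|\chi^{k-1}Q(\bv)-1|\leq\Delta M^{-p}\quad\text{for all $M^{-p}$-regular $R$-chains $\bv$ of $k$ points.}
\label{e:claim}
\end{equation}
By Lemma~\ref{l:regular}(i), the function $\log Q=\log\lambda'-\log\lambda$ has norm at most $C\Delta$ in $C^\alpha(B)$. Its norm in $L^2(B)$ is at most $C\Delta M^{-p^*}$. Averaging over small balls gives
\begin{equation}
\sup_B|\log Q|\leq C\Delta M^{-2\alpha p^*/(2\alpha+d)}.
\label{e:sup}
\end{equation}
This proves the claim for $k=1$. Together with Lemma~\ref{l:rigid}(a), it also gives $|\theta'-\theta|\leq\Delta/M$ when $p^*$ is large enough.

Assume the claim for $k$, and let $(\bv,w)$ be an $M^{-p}$-regular chain of $k+1$ points. Let $\bar p$ be the exponent that Lemma~\ref{l:rigid} assigns to $p+1$. Apply (\ref{e:claim}), with exponent $\bar p+1$, to the translates $\bv+x$ with $\|x\|\leq M^{-p-1}/2$. It shows that $\log Q$ oscillates over them by at most $4\Delta M^{-\bar p-1}$. So Lemma~\ref{l:rigid}(b) applies with exponent $p+1$. Divide its conclusion by $|\theta^{(i)}\kappa\lambda_{\bv}(w)|$, which is bounded below by a constant depending on $k$. By (\ref{e:palm}),
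\[
\left|\chi\frac{Q(\bv,w)}{Q(\bv)}-1\right|\leq C\Delta M^{-p-1}.
\]
Multiplying by $\chi^{k-1}Q(\bv)=1+O(\Delta M^{-\bar p-1})$ proves the claim for $k+1$.

\emph{Step 2: a chain with two clusters.} The function $\psi=\phi'-\phi$ has Lipschitz constant at most $C\Delta$ between break points. We can therefore choose $r\in(0,r_*)$, at distance at least $1/M$ from $0,R_1,\dots,R_q$, with $|\psi(r)|\geq\|\psi\|_\infty-C\Delta/M$.

Let $\nu=\lceil r/(2R)\rceil$. Divide a segment of length $r$, centred at the centre of $B$, into equal parts by points $x_0,x_2,\dots,x_{2\nu}$. Choose each $x_{2j-1}$ at distance $R$ from $x_{2j-2}$ and $x_{2j}$, which is possible since $d\geq2$. All these points lie within distance $r_*$ of the centre. Indeed, if $\nu=1$ then $x_1$ is within distance $R$ of it, and if $\nu\geq2$ then $R<r/2$. Form a chain from
\begin{itemize}
\item the path $H=(x_1,\dots,x_{2\nu-1})$, which has at most $k_0=\lceil r_*/R\rceil+1$ points;
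\item a cluster $H^-$ of $K$ copies of $x_0$, with parent $x_1$;
\item a cluster $H^+$ of $K$ copies of $x_{2\nu}$, with parent $x_{2\nu-1}$.
\end{itemize}

We make this chain regular by placing its points one after the other, changing the direction from parent to child by an angle of at most $M^{-2}$. Each point then moves by $O(M^{-2})$ and stays away from $\partial B$. Suppose that the points placed so far form an $\eta$-regular chain, with $\eta\leq R$. Let the next point be $u+Re$, where $u$ is its parent. Any other earlier point $x$ satisfies $\|u-x\|\geq\eta$ and
\[
\|u+Re-x\|^2=R^2+\|u-x\|^2+2R\,e^\top(u-x).
\]
The part of the unit sphere in a slab of width $\epsilon$ has measure at most $C\epsilon^{1/2}$. Hence the directions $e$ for which some distance $\|u+Re-x\|$ comes within $\eta M^{-4d}$ of $\{0,R_1,\dots,R_q\}$ have measure $O(M^{-2d})$. The permitted directions have measure at least $cM^{-2d+2}$, so a good direction exists. The final chain is $M^{-p}$-regular with $p=4d(2K+k_0)$. So are its subchains $H$, $H\cup H^-$ and $H\cup H^+$.

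\emph{Step 3: comparison of four chains.} Choose $p_K$ so large that (\ref{e:claim}) holds with this $p$ for all $k\leq2K+k_0$, and that (\ref{e:sup}) yields the bound on $\theta'-\theta$. The powers of $\chi$ cancel in the following ratio, so
\[
\left|\log\frac{Q(H\cup H^-\cup H^+)\,Q(H)}{Q(H\cup H^-)\,Q(H\cup H^+)}\right|\leq\frac{8\Delta}M .
\]
Insert (\ref{e:product}). The activities cancel, and so do all pair terms except those that join $H^-$ to $H^+$. What remains inside the absolute value is
\[
-\sum_{u\in H^-}\sum_{v\in H^+}\psi(\|u-v\|)
\]
plus four terms of the form $\pm\log(y'/y)$. The $K^2$ distances in the sum are within $O(M^{-2})$ of $r$. The sum therefore has absolute value at least $K^2(\|\psi\|_\infty-C_K\Delta/M)$, and (\ref{e:key}) follows.
\end{proof}

\subsection{Uniqueness and stability}

We can now prove the main result.

\begin{theorem}
\label{t:unique}
Assume that \cond1--\cond2 hold. For almost every $z$, the following is true for every model $\omega=(a,\theta,\phi)$ with $\theta\neq0$.
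\begin{itemize}
\item[(i)] If $\phi$ is singular, then no other model has the same intensity function. Moreover, every model whose intensity function agrees with that of $\omega$ on $B$ has the same $\theta$ and the same $\phi$.
\item[(ii)] If $\phi$ is not singular, then a model with a different potential has the same intensity function.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that $\lambda'=\lambda$ on $B$ and $\omega'\neq\omega$. After merging the two sets of break points, $\{\omega,\omega'\}$ is a class of order zero with $\Delta>0$. Letting $M\to\infty$ in Lemma~\ref{l:rigid}(a) gives $\theta'=\theta\neq0$.

Let $m\geq0$ be the least integer such that the $m$-th derivative of $\phi$ or of $\phi'$ has a jump. It is finite because $\phi$ is singular. Then $\{\omega,\omega'\}$ is of order $m$. Interchanging the models if necessary, $\omega$ is non-degenerate in this class. For every $K$, (\ref{e:close}) holds with $N=1$ for all large $M$. Let $M\to\infty$ in (\ref{e:key}) and use (\ref{e:y}) to obtain
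\[
\|\phi'-\phi\|_\infty\leq\frac4{K^2}\int_W(\beta+\beta').
\]
Letting $K\to\infty$ gives $\phi'=\phi$. If $\lambda'=\lambda$ on all of $W$, then Lemma~\ref{l:activity}(i) gives $\beta'=\beta$. Hence $a'=a$ on $W$, contrary to $\omega'\neq\omega$.

(ii) If $\phi$ is not singular, then $x\mapsto\phi(\|x\|)$ is smooth and compactly supported. Termwise differentiation of (\ref{e:y}) shows that $u\mapsto\log y(u)$ has bounded derivatives of all orders on $\R^d$, for any bounded activity. Thus $(a+\log y,\theta,0)$ is a Poisson model with intensity function $\lambda$. This settles the case $\phi\not\equiv0$.

If $\phi\equiv0$, take a non-singular potential $\phi'\not\equiv0$. On the closed unit ball of $C_b(\R^d)$, consider the map that sends $g$ to $u\mapsto-\log y(u)$, computed with activity $\beta e^g$ and potential $\phi'$. Its derivative is the integral operator with kernel $\lambda(x)-\lambda_u(x)$ for that process. As $\|\phi'\|_\infty\to0$, both the map and this kernel tend to zero uniformly on the ball. For small $\phi'$ the map is therefore a contraction of the ball. Its fixed point $g=-\log y$ has bounded derivatives of all orders, and the model $(a+g,\theta,\phi')$ has intensity function $\beta e^gy=\beta$.
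\end{proof}

The last proof used chains of arbitrary length. By Lemma~\ref{l:activity}, one fixed length is enough, and this gives stability.

\begin{theorem}
\label{t:stable}
Assume that \cond1--\cond2 hold. For almost every $z$, the following is true. If $\K$ is a class of order $m$ and $\omega$ is non-degenerate in $\K$, then for every $\epsilon\in(0,1)$ there is a constant $C$ such that
\[
\Delta(\omega,\omega')\leq C\|\lambda'-\lambda\|_2^{1-\epsilon}\qquad\text{for all }\omega'\in\K .
\]
\end{theorem}

\begin{proof}
By the two parts of Lemma~\ref{l:activity}, the first term on the right of (\ref{e:key}) is at most
\[
CK^{-2}\left(\|\lambda'-\lambda\|_2+(2K+k_0)\|\psi\|_\infty\right),
\]
where $C$ does not depend on $K$. Fix $K$ so large that the coefficient of $\|\psi\|_\infty$ is at most $1/2$. This also fixes $p_K$.

Let $N\geq1$, let $M$ be large, and suppose that $\Delta\geq M^{-N}$ and $\|\lambda'-\lambda\|_2\leq\Delta M^{-p_K}$. Lemma~\ref{l:chain} gives $|\theta'-\theta|+\|\psi\|_\infty\leq C\Delta/M$. Since $a'-a=\ell-(\theta'-\theta)^\top z$, Lemma~\ref{l:activity}(i) gives $\|a'-a\|_2\leq C\Delta/M$. Apply (\ref{e:interpolation}) to $a'-a$ and to each $f_l'-f_l$, with $\epsilon_0=1/(2N+2)$ in place of $\epsilon$. We find $\Delta\leq C(\Delta/M)^{1-\epsilon_0}$, and hence
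\[
M^{1-\epsilon_0}\leq C\Delta^{-\epsilon_0}\leq CM^{N\epsilon_0}.
\]
This says that $M^{1/2}\leq C$, which is false for large $M$.

Consequently there is an $M_1$ such that $M\geq M_1$ and $\Delta\geq M^{-N}$ imply $\|\lambda'-\lambda\|_2>\Delta M^{-p_K}$. For $\Delta>0$, take $M=\max(M_1,\lceil\Delta^{-1/N}\rceil)$. As $\Delta$ is bounded, $M\leq C\Delta^{-1/N}$, and so
\[
\|\lambda'-\lambda\|_2\geq c\Delta^{1+p_K/N}.
\]
Since $p_K$ does not depend on $N$, we may take $N\geq p_K/\epsilon$.
\end{proof}

\section{Infill asymptotics for pooled Gibbs processes}
\label{s:infill}

We return to the estimator based on (\ref{e:loglik}), and add two conditions.

\begin{description}
\item[\cond3] Given $z$, the $Y_i$ are independent Gibbs processes with true model $\omega_0=(a_0,\theta_0,\phi_0)$. The $E_i$ are independent Poisson processes, independent of the $Y_i$, whose intensity function $\rho$ is bounded away from zero and infinity.

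\item[\cond4] $\K$ is a bounded class that contains $\omega_0$, and the estimator $\widehat\omega_n\in\K$ satisfies $l_n(\widehat\omega_n)\geq\sup_{\K}l_n-1$.
\end{description}

The tolerance in \cond4 avoids any question of attainment. All statements below are conditional on $z$, and hold for each $z$ outside the null set of Section~\ref{s:identification}. We write $P_{\omega_0}$ for the conditional law of the data and $\lambda_0=\lambda(\cdot\,;\omega_0)$.

\subsection{Strong consistency}

We first bound the error in the intensity function, by a standard covering argument.

\begin{lemma}
\label{l:rate}
Assume that \cond1--\cond4 hold. Then $P_{\omega_0}$-almost surely, for every $\epsilon>0$,
\[
\|\lambda(\cdot\,;\widehat\omega_n)-\lambda_0\|_2=O(n^{-1/2+\epsilon}).
\]
\end{lemma}

\begin{proof}
The functions $g=\log\lambda(\cdot\,;\omega)-\log\lambda_0$, $\omega\in\K$, are uniformly bounded. By Lemma~\ref{l:regular}(iii) and the covering bound, they contain an $n^{-1}$-net for the supremum norm with at most $\exp(Cn^\epsilon)$ elements.

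Write $l_n(\omega)-l_n(\omega_0)=\sum_{i\leq n}\xi_i(g)$, where $\xi_i(g)$ is the contribution of $Y_i$ and $E_i$. For fixed $u$, the function
\[
t\mapsto\lambda_0(u)\log\frac{\lambda_0(u)e^t}{\lambda_0(u)e^t+\rho(u)}+\rho(u)\log\frac{\rho(u)}{\lambda_0(u)e^t+\rho(u)}
\]
has derivative zero at $t=0$, and second derivative at most $-c$ on the range of $g$. The Campbell--Mecke theorem therefore gives $\E\xi_i(g)\leq-c\|g\|_2^2$.

If $Y_i\cup E_i$ has $\nu$ points, then for $j\geq2$,
\[
|\xi_i(g)|^j\leq\Big(\sum_{x\in Y_i\cup E_i}|g(x)|\Big)^j\leq C^j\nu^{j-1}\sum_{x\in Y_i\cup E_i}g(x)^2 .
\]
Since $Y_i$ has a bounded density with respect to a Poisson process, the Mecke formula yields $\E|\xi_i(g)|^j\leq j!\,C^j\|g\|_2^2$. By Bernstein's inequality \citep[Lemma~2.2.11]{VaartWellner1996},
\[
P_{\omega_0}\Big(\sum_{i\leq n}\xi_i(g)>-\tfrac12cn\|g\|_2^2\Big)\leq2\exp(-c_1n\|g\|_2^2)
\]
for some $c_1>0$. By the Borel--Cantelli lemma, almost surely for large $n$, every net element with $\|g\|_2^2\geq n^{-1+2\epsilon}$ satisfies $\sum_i\xi_i(g)\leq-cn^{2\epsilon}/2$.

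Passing from $\widehat\omega_n$ to the nearest net element changes the sum by at most $(|X_n|+|D_n|)/n$, which is almost surely bounded. By \cond4, the sum for that element is bounded below. Its norm is therefore less than $n^{-1/2+\epsilon}$ for large $n$, and the lemma follows.
\end{proof}

\begin{theorem}
\label{t:consistency}
Assume that \cond1--\cond4 hold, that $\theta_0\neq0$ and that $\phi_0$ is singular.
\begin{itemize}
\item[(i)] $P_{\omega_0}$-almost surely, $\widehat\theta_n\to\theta_0$, $\widehat a_n\to a_0$ uniformly on $W$, and $\widehat\phi_n\to\phi_0$ in $L^1(0,r_*)$. The break points need not be known.
\item[(ii)] If $\K$ is of order $m$ and $\omega_0$ is non-degenerate in $\K$, then $P_{\omega_0}$-almost surely
\[
\Delta(\omega_0,\widehat\omega_n)=O(n^{-1/2+\epsilon})\qquad\text{for every }\epsilon>0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take any subsequence. By the Arzel\`a--Ascoli theorem, there is a further subsequence along which $q$ is constant, the break points and $\widehat\theta_n$ converge, and the trends and the pieces $f_l$ converge locally uniformly with all derivatives. After intervals of length zero are discarded, the limits define a model, and the potentials converge to its potential in $L^1$. By Lemmas~\ref{l:regular}(iii) and~\ref{l:rate}, this model has intensity function $\lambda_0$. By Theorem~\ref{t:unique}, it equals $\omega_0$.

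Part (ii) follows from Lemma~\ref{l:rate} and Theorem~\ref{t:stable}.
\end{proof}

\begin{remark}
The exponent $1/2$ cannot be improved. Even if the $Y_i$ were observed separately and only $\theta$ were unknown, the model would be a regular exponential family. In the setting of Theorem~\ref{t:consistency}(ii), losing the labels thus costs less than any power of $n$.
\end{remark}

\subsection{Asymptotic normality}

For finite-dimensional families we need one more condition.

\begin{description}
\item[\cond5] $\K=\{\omega(\vartheta):\vartheta\in\Theta\}$ is of order $m$, where $\Theta$ is a compact subset of a Euclidean space and $\vartheta\mapsto(a,\theta,\phi)$ is affine and injective. The true model is $\omega_0=\omega(\vartheta_0)$ with $\vartheta_0$ interior to $\Theta$, and it is non-degenerate in $\K$. The estimator $\widehat\vartheta_n$ maximises $l_n$ over $\Theta$.
\end{description}

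An example is a Strauss process with known radius, polynomial trend, and unknown covariate effects and interaction strength. In contrast to the conditions of \citet{LieshoutLu2022}, neither identifiability from the intensity function nor invertibility of the sensitivity matrix is assumed.

\begin{theorem}
\label{t:clt}
Assume that \cond1--\cond3 and \cond5 hold. Let $\zeta(u)$ be the gradient of $\log\lambda(u;\omega(\vartheta))$ at $\vartheta_0$, and define
\begin{align*}
\bm U&=\int_W\frac{\lambda_0(u)\rho(u)}{\lambda_0(u)+\rho(u)}\zeta(u)\zeta(u)^\top du,\\
\bm V&=\bm U+\int_W\int_W\frac{\rho(u)\rho(v)\,\zeta(u)\zeta(v)^\top}{(\lambda_0(u)+\rho(u))(\lambda_0(v)+\rho(v))}\left(\lambda_0^{(2)}(u,v)-\lambda_0(u)\lambda_0(v)\right)du\,dv .
\end{align*}
Then $\bm U$ is positive definite and, under $P_{\omega_0}$, $n^{1/2}(\widehat\vartheta_n-\vartheta_0)$ converges in distribution to $N(0,\bm U^{-1}\bm V\bm U^{-1})$. Replacing $\vartheta_0$ by $\widehat\vartheta_n$ in $\bm U$ and $\bm V$ gives a strongly consistent estimator of this covariance matrix.
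\end{theorem}

\begin{proof}
Termwise differentiation of (\ref{e:Z}) shows that $\log\lambda$ and $\lambda^{(2)}$ are smooth in $\vartheta$ near $\vartheta_0$, with derivatives bounded uniformly in the locations.

Suppose that $\bm U$ is singular. Then $e^\top\zeta=0$ almost everywhere for some unit vector $e$, so that $\|\lambda(\cdot\,;\omega(\vartheta_0+te))-\lambda_0\|_2=O(t^2)$. By \cond5, $\Delta(\omega_0,\omega(\vartheta_0+te))=c|t|$ with $c>0$. This contradicts Theorem~\ref{t:stable} with $\epsilon<1/2$.

By Theorem~\ref{t:consistency}, $\widehat\vartheta_n\to\vartheta_0$ almost surely, so $\widehat\vartheta_n$ eventually solves the score equation. The score at $\vartheta_0$ is the sum of the independent and identically distributed vectors
\[
\sum_{x\in Y_i}\frac{\rho(x)\zeta(x)}{\lambda_0(x)+\rho(x)}-\sum_{x\in E_i}\frac{\lambda_0(x)\zeta(x)}{\lambda_0(x)+\rho(x)} .
\]
By the Campbell--Mecke theorem, they have mean zero and covariance matrix $\bm V$. Their derivative in $\vartheta$ has mean $-\bm U$, because the terms containing second derivatives of $\log\lambda$ cancel in expectation. Their second derivatives near $\vartheta_0$ are bounded by $C(|Y_i|+|E_i|)$, which is integrable. A Taylor expansion of the score equation now gives the normal limit \citep[Theorem~5.41]{Vaart1998}. The last assertion holds because $\bm U$ and $\bm V$ are continuous functions of the parameter.
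\end{proof}

\begin{remark}
The matrix $\bm V$ involves the second-order product density of a single replicate. Theorem~\ref{t:clt} nevertheless gives asymptotically valid confidence regions from the pooled pattern, since the intensity function determines the model and hence this product density.
\end{remark}

\section{Conclusion}
\label{s:conclusion}

For bounded, repulsive, isotropic, piecewise smooth pair potentials of finite range, and a non-zero effect of rough covariates, we have determined when the intensity function identifies a Gibbs model with unknown smooth trend. It does so exactly when the potential is singular. For these models, the infill asymptotics of the logistic regression estimator extend to the interaction itself, although the replicates are never observed separately.

Several questions remain. The proof places many points close together, so it does not cover hard cores, and the bounds in (\ref{e:y}) use repulsion. It says nothing about $\theta=0$, or about any one prescribed covariate map. The rate and the central limit theorem require known break points, and the constant in Theorem~\ref{t:stable} depends on $z$ in a way that we have not quantified. Finally, evaluating (\ref{e:loglik}) requires the intensity function of a Gibbs process, which in practice must be simulated or approximated \citep{BaddeleyNair2012}. We have not studied the error that this introduces.

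\end{document}
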